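# Sharp Whole-Trajectory Error Bounds and an Equivalence Theorem for Linear Multistep Methods in the Discovery of Dynamics from Long Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector field can be learned from one trajectory by fitting a neural network to the residual of a linear multistep method (LMM) of order $p$. Existing estimates of order $p$ between the samples assume at least $p$ derivatives of the network, which excludes ReLU networks when $p\ge2$. This paper determines the worst-case whole-trajectory error for every irreducible consistent LMM, every smoothness $s>0$, and every observation time. Let $\nu$ be the largest multiplicity of a root of the discovery polynomial on the unit circle, and let $D>s$ bound the covering dimension of the trajectory. For functions of Hölder norm $K$ with residual $\varepsilon$ on $N$ samples, the error is at most of order
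$$h^p+\varepsilon+K\min\big\{h^s,\ (\varepsilon/K)^{s/(s+\nu D)}+N^{-s/D}\big\},$$
provided that $\varepsilon$ is at least some fixed power of the step size $h$. The estimate holds for every bounded trajectory, on average over the step size and the first sampling time. It uses no auxiliary conditions and no ergodicity. For integer $D$, a linear system attains every term. We deduce an equivalence theorem: long-time discovery is well posed if and only if $\nu=0$. In that case the equations have an exact solution within $O(h^p)$ of the true field, and recurrence removes the boundary layers. If $\nu\ge1$, as for the trapezoidal rule, all zero-residual solutions on a typical Lorenz trajectory diverge as the observation time grows, for every step size outside a discrete set.

## 1. Introduction

Consider a bounded solution of the autonomous system
$$\dot{\mathbf x}(t)=\mathbf f(\mathbf x(t)),\qquad t\ge0,\tag{1.1}$$
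where the smooth field $\mathbf f:\mathbb R^d\to\mathbb R^d$ is unknown. States $\mathbf x_0,\dots,\mathbf x_N$ are recorded with step size $h$ during the time interval $[0,T]$. We want to know how accurately they determine $\mathbf f$ along the trajectory, including the states between the samples.

Methods for this problem include sparse regression [3], neural differential equations [5], and multistep neural networks [14]. The last approach inserts the data into an $M$-step LMM and trains a network $\mathbf u$ so that
$$\sum_{m=0}^M\beta_m\mathbf u(\mathbf x_{n-m})\approx h^{-1}\sum_{m=0}^M\alpha_m\mathbf x_{n-m},\qquad M\le n\le N.\tag{1.2}$$
Its stability depends on the discovery polynomial $\sigma(z)=\sum_m\beta_mz^{M-m}$.

Keller and Du [9] analyzed (1.2) on the grid with prescribed initial values. In their theory, the trapezoidal rule converges, while the Adams–Moulton (A-M) schemes with $M\ge2$ do not. Du, Gu, Yang and Zhou [6] proved grid estimates for ReLU networks trained with auxiliary conditions. Zhu, Wu and Tang [17] removed these conditions for data filling a region, assuming analytic-type bounds on the learned field. For least squares with derivative observations, Shumaylov et al. [15] obtained long-time estimates under exponential mixing.

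Our starting point is the work of Liu and Gu [12]. For A-M schemes, they showed that the nonuniqueness in (1.2) is confined to boundary layers when $\sigma$ has no root on the unit circle. They proved a one-sided version for Adams–Bashforth (A-B) schemes. They also bounded the error between the samples, assuming that its $p$-th derivative along the trajectory is bounded in $L^1$ or $L^2$, and asked how this assumption relates to verifiable properties of a network. Two questions remain. What accuracy follows from weaker information, such as a bound on the weights of a ReLU network? Is the condition on the unit circle necessary?

The first main result answers the first question. Let $\nu$ be the largest multiplicity of a root of $\sigma$ on the unit circle, with $\nu=0$ if there is none. Theorem 4.3 bounds the whole-trajectory error of every function with Hölder norm at most $K$ and root-mean-square residual at most $\varepsilon$ by a constant times
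$$h^p+\varepsilon+K\min\Big\{h^s,\ \Big(\frac{\varepsilon+h^m}{K}\Big)^{\frac{s}{s+\nu D}}+N^{-\frac sD}\Big\}.\tag{1.3}$$
Here $m$ is arbitrary and the constant does not depend on $T$. Theorem 5.1 gives the matching lower bound. In particular, when $\nu=0$, a Lipschitz bound suffices for the full order $p$ on a long trajectory, whereas it yields only first order on a fixed interval.

The mechanism is that a bounded trajectory revisits the same regions, and a network is a function of the state. Samples from one passage therefore control the error between the samples of another. This can fail on special grids, for instance when $h$ divides the period of a closed orbit. For this reason, (1.3) is proved on average over equispaced grids. The trajectory itself is arbitrary and deterministic.

The second main result is an equivalence theorem (Theorem 5.3). The condition $\nu=0$ is necessary and sufficient both for an error bound linear in the residual and for the existence of bounded zero-residual solutions on all bounded trajectories. It holds for all backward differentiation formulas. By the root computations in [12], it also holds for the A-B schemes with $M\le6$ and the A-M schemes with $2\le M\le5$. It fails for the trapezoidal rule. For these A-M schemes, the long-time classification is thus the reverse of the fixed-time classification in [9].

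Several tools come from other settings. Lemma 3.1 is a one-dimensional, modulated form of the variance bound for randomly dilated and shifted lattices [10, 16]. The normalization in Lemma 3.2 follows robust scatter estimation [13] and Forster's transform [8]. Multiscale partitions for independent samples go back to Dudley [7]. Two-sided root conditions occur in boundary value methods [2], and the obstruction in Theorem 5.2 is a form of the classical variance criterion for coboundaries [11].

Section 2 fixes the setting. Section 3 analyzes the kernel of the discovery system on long trajectories, and Section 4 proves (1.3). Section 5 treats two model problems, which give sharpness and the equivalence theorem. Section 6 concludes.

## 2. Preliminaries and notation

The components in (1.2) decouple, so we study one component $f$ of $\mathbf f$ and the corresponding coordinate $x$. Unless stated otherwise, constants $C,c>0$ may depend on the system, the trajectory, the LMM, and the parameters $s,D,m$. They do not depend on the grid, on $T$, or on the learned function.

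### 2.1. Trajectory data

Assume that $\mathbf f\in C^\infty$, and let $\mathcal T$ be the closure of $\{\mathbf x(t):t\ge0\}$. Fix a closed ball $\Omega$ containing $\mathcal T$. After a cutoff outside a neighborhood of $\Omega$, the field has compact support and a complete flow $\Phi_t$.

Fix $s>0$ and put $q=\lceil s\rceil$. Choose $D>s$ such that $\mathcal T$ can be covered by $C\eta^{-D}$ sets of diameter $\eta$ for every $\eta\in(0,1]$. Any $D>s$ that is at least $d$, or exceeds the upper box dimension of $\mathcal T$, has this property. For each integer $i\ge0$, fix a Borel partition $\mathcal P_i$ of $\mathcal T$ into $n_i\le C2^{iD/s}$ cells of diameter at most $2^{-i/s}$. Splitting the following sum at $2^{iD/s}=H$ gives, for each fixed $\theta\in(s/D,1]$,
$$\sum_{i\ge0}2^{-i}\min\{1,(n_i/H)^\theta\}\le CH^{-s/D},\qquad H\ge1.\tag{2.1}$$

Fix a nominal step $h_0\in(0,1]$ and a time $T$ with $N_0:=T/h_0\ge M+q+1$. Let $1/h$ be uniform on $[1/h_0,2/h_0]$, and let $\varphi$ be independent and uniform on $[0,1)$. Set
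$$t_n=(n+\varphi)h,\qquad n\in\mathbb Z.$$
The data are $\mathbf x_n=\mathbf x(t_n)$ for $0\le n\le N$, where $t_N$ is the last grid time in $[0,T]$. Every realization is equispaced, with $h_0/2\le h\le h_0$ and $N\le2N_0$. The symbols $\mathbb P$ and $\mathbb E$ refer only to $(h,\varphi)$.

### 2.2. The LMM discovery system

Let $\rho(z)=\sum_m\alpha_mz^{M-m}$. The coefficients are real, and the method is irreducible, meaning that $\rho$ and $\sigma$ have no common root. Its order is $p\ge1$, meaning that $\rho(e^w)-w\sigma(e^w)$ has a zero of exact order $p+1$ at $w=0$. Then $\rho(1)=0$ and $\sigma(1)\ne0$. We normalize $\sigma(1)=1$.

With $E$ denoting the forward shift in $n$, the residuals and the non-auxiliary loss are
$$r_n(u)=\sigma(E)u(\mathbf x_n)-h^{-1}\rho(E)x_n,\qquad J_h(u)=\frac1{N-M+1}\sum_{n=0}^{N-M}|r_n(u)|^2.$$
Extending the terminology of [12] for A-M schemes, we call the method *discovery-stable* if $\nu=0$.

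We use the truncated inverse modified field of [17].

**Lemma 2.1.** *For every integer $m\ge p$ and every $h\le1$, there is a smooth function $f^{[m]}$, with derivatives bounded uniformly in $h$, such that $\sup|f^{[m]}-f|\le Ch^p$ and $|r_n(f^{[m]})|\le Ch^m$ for all $n\ge0$.*

*Proof.* Expand $\rho(e^w)/(w\sigma(e^w))=\sum_jc_jw^j$ near zero. Then $c_0=1$ and $c_j=0$ for $0<j<p$. Put $f^{[m]}=\sum_{j<m}c_jh^j(\mathbf f\cdot\nabla)^jf$. Along the trajectory, this equals $\sum_{j<m}c_jh^jx^{(j+1)}(t)$. The residual bound follows from Taylor's formula, because $w\sigma(e^w)\sum_{j<m}c_jw^j-\rho(e^w)=O(w^{m+1})$ and every derivative of $x(t)$ is bounded. ∎

### 2.3. Admissible functions and the worst-case error

Let $\|g\|_{C^s}$ be the norm on $\Omega$ that bounds the derivatives of order at most $q-1$, together with the Hölder constant of exponent $s-q+1$ of those of order $q-1$. In particular, $\|g\|_{C^1}$ denotes the Lipschitz norm. Write $g_n=g(\mathbf x_n)$ and
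$$|g|_T=\frac1T\int_0^T|g(\mathbf x(t))|\,dt,\qquad |g|_{1,h}=\frac hT\sum_{n=0}^N|g_n|,\qquad \mathcal R_h(g)=\frac hT\sum_{n=0}^{N-M}|\sigma(E)g_n|.$$
For $K\ge1$ and $\varepsilon\ge0$, the worst-case error is
$$\mathcal E(K,\varepsilon)=\sup\big\{|u-f|_T:\ \|u\|_{C^s}\le K,\ J_h(u)\le\varepsilon^2\big\},\tag{2.2}$$
with $\sup\emptyset=0$. The supremum is taken after the grid is drawn, so it covers the output of any training procedure. Our upper bounds use explicit measurable majorants, and $\mathbb E\mathcal E$ may be read as an outer expectation.

Both constraints in (2.2) can be checked after training. For a ReLU network, the Lipschitz constant is at most the product of the spectral norms of the weight matrices.

Conversely, let $u$ have Lipschitz constant $L$, and let a finite set $\{\mathbf z_j\}\subset\Omega$ contain the samples. Then $\min_j\big(u(\mathbf z_j)+L\|\mathbf z-\mathbf z_j\|_1\big)$ is a ReLU network with the same residuals as $u$ and Lipschitz constant at most $\sqrt d\,L$. It tends uniformly to $u$ as the set fills $\Omega$. For $s=1$, restricting (2.2) to ReLU networks therefore changes $K$ by at most a constant factor.

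## 3. Kernel analysis on long trajectories

Roots of $\sigma$ off the unit circle produce the boundary layers described in [12]. Roots on the circle produce kernel vectors that oscillate over the entire grid. We show that a function of the state with bounded Hölder norm can carry little of either kind.

### 3.1. Two estimates for the grid

For $|\zeta|=1$ and a bounded Borel function $G$ with bounded support, put
$$S_\zeta(G)=h\sum_{n\in\mathbb Z}\zeta^{-n}G(t_n).$$
The first estimate shows that these sums obey the same variance bound as sums over independent samples. It requires no regularity of $G$.

**Lemma 3.1.** *We have*
$$\mathbb E\Big|S_1(G)-\int G\Big|^2\le Ch_0\int|G|^2,\qquad \mathbb E|S_\zeta(G)|^2\le C_\zeta h_0\int|G|^2\quad(\zeta\ne1).$$

*Proof.* Write $\zeta=e^{2\pi\mathrm i\vartheta}$ with $0\le\vartheta<1$, and let $\widehat G(\xi)=\int G(t)e^{-2\pi\mathrm i\xi t}dt$. For fixed $h$, the $k$-th Fourier coefficient of the function $\varphi\mapsto e^{-2\pi\mathrm i\vartheta\varphi}S_\zeta(G)$ on $[0,1)$ is $\widehat G((k+\vartheta)/h)$. By Parseval's identity, the quantity to be estimated equals
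$$\sum_{a\in(\vartheta+\mathbb Z)\setminus\{0\}}\mathbb E|\widehat G(a/h)|^2=h_0\int|\widehat G(\xi)|^2\sum_{a:\ 1\le h_0\xi/a\le2}\frac1{|a|}\,d\xi.$$
The numbers $a$ in the inner sum have one sign, have spacing one, and lie within a factor of two of each other. The inner sum is thus at most $\log2+1/a_*$, where $a_*$ is the least modulus of a nonzero element of $\vartheta+\mathbb Z$. Plancherel's theorem finishes the proof. ∎

The second estimate upgrades this bound to a statement that is uniform over a linear family of functions, however degenerate the family is. For a set of times $Y$, we write $|Y|$ for its Lebesgue measure.

**Lemma 3.2.** *Let $Y\subset\mathbb R$ be a bounded Borel set, let $y_0:Y\to\mathbb R^R$ be bounded and Borel, and let $\delta,\tau>0$. Put $c_R=1/(8\sqrt R)$. There is an invertible matrix $A$, independent of the grid, such that $y=Ay_0$ satisfies*
$$|\{t\in Y:|y(t)|>1\}|\le R\delta.\tag{3.1}$$
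*Moreover, outside an event of probability at most $CRh_0/\delta$, every $a\in\mathbb R^R$ with $|a|>\tau|A^\top a|$ satisfies*
$$h\,\#\{n:\ t_n\in Y,\ |a\cdot y(t_n)|\ge c_R|a|\}\ge\delta/4.\tag{3.2}$$
*The constant $C$ is absolute.*

*Proof.* Take a continuous $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Set $\psi(r)=\int_0^r\chi(w)\,dw/w$ and $\kappa=\delta\tau^2/2$. The function
$$A\mapsto\int_Y\psi(|Ay_0|)\,dt-\delta\log|\det A|+\frac\kappa2\|A\|_F^2$$
tends to infinity as $\|A\|_F\to\infty$ or $\det A\to0$. It therefore has an invertible minimizer. Differentiating along $(I+wB)A$ at $w=0$, for arbitrary $B$, gives
$$\Sigma+\kappa AA^\top=\delta I,\qquad \Sigma=\int G,\qquad G=\mathbf 1_Y\,\chi(|y|)\frac{yy^\top}{|y|^2}.$$
Taking traces yields $\int_Y\chi(|y|)\le R\delta$, which proves (3.1).

Put $\widehat\Sigma=S_1(G)$. By Lemma 3.1, $\mathbb E\|\widehat\Sigma-\Sigma\|_F^2\le Ch_0R\delta$. Outside an event of the stated probability, we thus have $\|\widehat\Sigma-\Sigma\|_F\le\delta/8$. Then $\operatorname{tr}\widehat\Sigma\le2R\delta$, and the condition on $a$ gives $a^\top\widehat\Sigma a\ge\frac38\delta|a|^2$.

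The samples with $(a\cdot y)^2<|a|^2|y|^2/(16R)$ contribute at most $\delta|a|^2/8$ to $a^\top\widehat\Sigma a$. The others contribute at least $\delta|a|^2/4$, and each contributes at most $h|a|^2$. Any of them with a nonzero contribution has $|y|>1/2$, and hence $|a\cdot y|\ge c_R|a|$. This proves (3.2). ∎

We apply the lemma as follows. Given an interval $I\subset[0,T]$ and a cell $Q\in\mathcal P_i$, take
$$Y=Y_Q=\{t\in I:\mathbf x(t)\in Q\},\qquad\tau=2^{-i}.$$
Let $y_0(t)$ list the $R$ monomials of degree less than $q$ in $\mathbf x(t)$. Call the pair $(Q,\delta)$ *exceptional* if the event in Lemma 3.2 occurs.

Suppose that $\|g\|_{C^s}\le1$. The Taylor polynomial of $g$ at a point of $Q$ has a coefficient vector of norm at most $C_0$, and it approximates $g$ on $Q$ within $C_02^{-i}$. Writing this vector as $A^\top a_Q$, we obtain
$$|g(\mathbf x(t))-a_Q\cdot y(t)|\le C_02^{-i},\qquad t\in Y_Q.\tag{3.3}$$
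If $(Q,\delta)$ is not exceptional and $|a_Q|>C_02^{-i}$, then (3.2) holds for $a_Q$. Neither $y$ nor the exceptional event depends on $g$.

### 3.2. Discovery-stable schemes

When $\nu=0$, the truncated field of Lemma 2.1 can be replaced by an exact solution. Expand $1/\sigma(z)=\sum_{j\in\mathbb Z}a_jz^j$ on the unit circle, where the $a_j$ decay exponentially. Let $Ug=g\circ\Phi_h$. Regarding $x$ as a coordinate function, define
$$b_h=h^{-1}\rho(U)x,\qquad f_h=\sum_{j\in\mathbb Z}a_j\,b_h\circ\Phi_{jh}.\tag{3.4}$$
The trajectory is called *recurrent* if $\mathbf x(0)$ is a limit point of $\mathbf x(t)$ as $t\to\infty$.

**Theorem 3.3.** *Let $\nu=0$. For every $h\le1$, all residuals of $f_h$ vanish and $\sup|f_h-f|\le Ch^p$. For sufficiently small $h$, we also have $\|f_h\|_{C^s}\le C$.*

*If the trajectory is recurrent, then every Lipschitz function $u$ satisfies*
$$\max_{\mathcal T}|u-f_h|\le C\Big(\max_{0\le n\le N-M}|r_n(u)|+(1+\|u\|_{C^1})\delta_N\Big),\tag{3.5}$$
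*where $\delta_N=\max_{\mathbf z\in\mathcal T}\min_{0\le n\le N-M}|\mathbf z-\mathbf x_n|$. In this case, for almost every $(h,\varphi)$, we have $\delta_N\to0$ as $T\to\infty$, and $f_h$ is the only continuous function on $\mathcal T$ with $r_n=0$ for all $n\ge0$.*

*Proof.* Since $\rho(1)=0$, the function $b_h$ is a fixed linear combination of the functions $h^{-1}\int_0^{jh}f\circ\Phi_t\,dt$ with $j\le M$. Its derivatives are thus bounded uniformly in $h$.

The operator $U$ is an invertible isometry of the bounded continuous functions on any invariant set. Hence $\sigma(U)$ has the inverse $\sum_ja_jU^j$, of norm at most $\sum_j|a_j|$. It follows that $\sigma(U)f_h=b_h$, so all residuals vanish. Consistency gives $\sigma(U)f-b_h=O(h^p)$, and therefore $f_h-f=O(h^p)$.

By the variational equations, the derivatives of $\Phi_t$ of orders $1,\dots,q$ are bounded by $Ce^{C|t|}$. For small $h$, the series (3.4) can therefore be differentiated $q$ times, with uniform bounds.

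If the trajectory is recurrent, then $\mathcal T$ is its $\omega$-limit set and is invariant. The function $\sigma(U)u-b_h$ has Lipschitz constant at most $C(1+\|u\|_{C^1})$ on $\mathcal T$ and equals $r_n(u)$ at $\mathbf x_n$. Inverting $\sigma(U)$ on $C(\mathcal T)$ proves (3.5).

The speed of the trajectory is bounded, so it spends infinite total time in each ball centered on $\mathcal T$. Let $Y$ be the set of times in $[0,T]$ spent in such a ball. By Lemma 3.1, the probability that the grid misses $Y$ is at most $Ch_0/|Y|$, which tends to zero. Using countably many balls, we find that the samples are almost surely dense in $\mathcal T$. Then $\delta_N\to0$. A continuous zero-residual function satisfies $\sigma(U)u=b_h$ on all of $\mathcal T$, so it equals $f_h$. ∎

The estimate (3.5) includes the first and last samples. Thus recurrence determines the boundary values that the grid equations leave free.

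### 3.3. General schemes

We now allow any $\nu$ and any bounded trajectory. Let $\mathcal Z$ consist of the pairs $(\zeta,j)$, where $\zeta$ is a root of $\sigma$ on the unit circle and $j\ge0$ is an integer less than its multiplicity. Note that $\zeta\ne1$.

For an interval $I\subset[0,T]$ of length $\ell$, put $\xi(t)=(t-\inf I)/\ell$. For a sequence $w$, define
$$\langle w\rangle=\frac h\ell\sum_{t_n\in I}|w_n|,\qquad m_{\zeta,j}(w)=\frac h\ell\sum_{t_n\in I}\xi(t_n)^j\zeta^{-n}w_n.$$
Let $\mathcal R_I$ be $h/\ell$ times the sum of $|\sigma(E)g_n|$ over the indices with $t_n,t_{n+M}\in I$.

The next lemma separates the oscillating part of the kernel. For $\nu=0$, it is an $\ell^1$ form of the forced estimates in [12].

**Lemma 3.4.** *Let $H$ be sufficiently large, let $H\le\ell/h\le4H$, and let $g_n\in[-1,1]$. There is a real sequence $v$, with $V=\max_{t_n\in I}|v_n|$, such that*
$$\langle g-v\rangle\le C\Big(H^\nu\mathcal R_I+\frac{1+V}H\Big),\qquad V\le C_1\max_{(\zeta,j)\in\mathcal Z}|m_{\zeta,j}(v)|.\tag{3.6}$$
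*If $\nu=0$, then $v=0$. The constants depend only on $\sigma$.*

*Proof.* Number the samples in $I$ by $0,\dots,L$, so that $L\le4H$. Let $\|\cdot\|_1$ be the $\ell^1$ norm over $0\le n\le L-M$. The claim is immediate if $\sigma$ is constant.

Otherwise, write $1/\sigma(z)=\sum_{\lambda,j}c_{\lambda,j}(z-\lambda)^{-j}$ in partial fractions. Let $w^{\lambda,j}$ be the result of applying the polynomial $\sigma(z)/(z-\lambda)^j$, evaluated at $E$, to $g$. Then
$$g_n=\sum_{\lambda,\,j\ge1}c_{\lambda,j}w_n^{\lambda,j},\qquad w^{\lambda,j}_{n+1}-\lambda w_n^{\lambda,j}=w_n^{\lambda,j-1},\qquad w^{\lambda,0}=\sigma(E)g,$$
and all $w_n^{\lambda,j}$ are bounded by a constant.

If $|\lambda|\ne1$, taking absolute values in the recurrence and summing gives
$$\big|1-|\lambda|\big|\,\|w^{\lambda,j}\|_1\le\|w^{\lambda,j-1}\|_1+C.$$
Hence $\|w^{\lambda,j}\|_1\le C(\|\sigma(E)g\|_1+1)$.

If $|\lambda|=1$, let $v^{\lambda,j}$ solve the same recurrences with the same initial values for $j\ge1$, but with $v^{\lambda,0}=0$. Then $v_n^{\lambda,j}$ is $\lambda^n$ times a polynomial of degree less than $j$. By induction,
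$$\|w^{\lambda,j}-v^{\lambda,j}\|_1\le L^j\|\sigma(E)g\|_1.$$
Take $v=\operatorname{Re}\sum_{|\lambda|=1}\sum_jc_{\lambda,j}v^{\lambda,j}$. Each of the last $M$ indices contributes at most $1+V$ to $\sum|g_n-v_n|$. This proves the first inequality.

Since $\sigma$ is real, $v$ is a linear combination of the sequences $\xi(t_n)^j\zeta^n$ with $(\zeta,j)\in\mathcal Z$. The matrix mapping its coefficients to its moments has entries
$$\frac h\ell\sum_{t_n\in I}\xi(t_n)^{j+j'}(\zeta'/\zeta)^n=\frac{\mathbf 1_{\zeta=\zeta'}}{j+j'+1}+O(1/H).$$
For $\zeta=\zeta'$ this is a Riemann sum, and for $\zeta\ne\zeta'$ it follows by summation by parts. The limiting matrix is block diagonal with Hilbert matrices as blocks, so it is invertible. For large $H$, the moments therefore bound the coefficients, and hence $V$. ∎

The moments of $v$ are comparable to its amplitude. In contrast, the moments of a function of the state are small, because each cell is visited with many different phases $\zeta^n$. Comparing these two facts gives a stability estimate for every LMM.

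**Theorem 3.5.** *For each $H\in[1,N_0]$, there is a random variable $Z_H\ge0$ with $\mathbb EZ_H\le CH^{-s/D}$ such that, simultaneously for all $g\in C^s$,*
$$|g|_{1,h}\le CH^\nu\mathcal R_h(g)+Z_H\|g\|_{C^s}.\tag{3.7}$$

*Proof.* By homogeneity, assume that $\|g\|_{C^s}=1$. Since $|g|_{1,h}\le2$, we may assume that $H$ exceeds a large constant. Divide $[0,T]$ into $\lfloor N_0/H\rfloor$ disjoint intervals of equal length $\ell\in[Hh_0,2Hh_0]$. Fix one of them, $I$, and take $v$ from Lemma 3.4. If $\nu=0$, averaging (3.6) over the intervals proves the theorem with $Z_H=C/H$. Suppose now that $\nu\ge1$.

We first define an event that does not depend on $g$. Fix $\gamma>0$ such that
$$C_1\gamma\,(R+1+3/c_R)\le\tfrac12.\tag{3.8}$$
For $Q\in\mathcal P_i$, apply Lemma 3.2 on $Y_Q$ with $\delta=\gamma|Y_Q|$, and call $Q$ exceptional if $(Q,\delta)$ is. If $|Y_Q|=0$, set $y=0$ on $Y_Q$ and declare $Q$ exceptional. This defines $y$ on $I$. The set $O=\{t\in I:|y(t)|>1\}$ satisfies $|O|\le R\gamma\ell$. Define $\Gamma_i$ by
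$$\begin{aligned}\ell\,\Gamma_i={}&\sum_{Q\text{ exceptional}}|Y_Q|+\sum_Q\big|S_1(\mathbf 1_{Y_Q})-|Y_Q|\big|+\big|S_1(\mathbf 1_O)-|O|\big|\\&+\sum_Q\sum_{(\zeta,j)\in\mathcal Z}\big|S_\zeta(\xi^jy\,\mathbf 1_{Y_Q\setminus O})\big|.\end{aligned}$$
By Lemma 3.2, the first sum has expectation at most $Cn_ih_0$. There are at most $Cn_i$ remaining terms, and by Lemma 3.1 their second moments add up to at most $Ch_0\ell$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbb P(\Gamma_i>\gamma)\le Cn_i/H.\tag{3.9}$$

Next, we claim that
$$\Gamma_i\le\gamma\quad\Longrightarrow\quad V\le C\big(2^{-i}+\langle g-v\rangle\big).\tag{3.10}$$
We may assume that $V>C_02^{-i}$. Call a nonexceptional cell *large* if $|a_Q|>3V/c_R$. By (3.2) and (3.3), at least $\gamma|Y_Q|/(4h)$ samples in a large cell satisfy $|g_n|>2V$, and hence $|g_n-v_n|>V$. Therefore
$$\sum_{Q\text{ large}}|Y_Q|\le\frac{4\ell\langle g-v\rangle}{\gamma V}.$$
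Let $W$ be the union of $O$ and the sets $Y_Q$ of all large or exceptional cells. The definition of $\Gamma_i$ gives
$$\ell^{-1}S_1(\mathbf 1_W)\le(R+1)\gamma+\frac{4\langle g-v\rangle}{\gamma V}.$$

To estimate $m_{\zeta,j}(v)$, use $|v_n|\le V$ on $W$. Outside $W$, replace $v_n$ first by $g_n$ and then by $a_Q\cdot y(t_n)$, where $|a_Q|\le3V/c_R$. The last sum in the definition of $\Gamma_i$ controls the resulting terms. We obtain
$$|m_{\zeta,j}(v)|\le(R+1)\gamma V+\Big(\frac4\gamma+1\Big)\langle g-v\rangle+2C_02^{-i}+\frac{3\gamma V}{c_R}.$$
The second inequality of (3.6), together with (3.8), proves (3.10).

Finally, combine (3.10) with the first inequality of (3.6). For large $H$, the term $V/H$ can be absorbed. Whenever $\Gamma_i\le\gamma$, this gives
$$\langle g\rangle\le\langle g-v\rangle+2V\le C\big(H^\nu\mathcal R_I+H^{-1}+2^{-i}\big).$$
Put $Z_I=\sum_{i\ge0}2^{-i}\mathbf 1_{\Gamma_i>\gamma}$. We claim that, on every grid,
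$$\langle g\rangle\le C(H^\nu\mathcal R_I+H^{-1}+Z_I).$$
If infinitely many indices satisfy $\Gamma_i\le\gamma$, let $i\to\infty$ along them. If there is a last such index $i$, then $2^{-i}\le2Z_I$. If there is none, then $\langle g\rangle\le2\le Z_I$.

By (3.9) and (2.1), $\mathbb EZ_I\le CH^{-s/D}$. Averaging over the intervals, and using $H^{-1}\le H^{-s/D}$, proves (3.7). ∎

## 4. Whole-trajectory generalization

It remains to pass from the samples to the continuous trajectory. This can be done with neighbors in time or with neighbors in the state space. The two choices give the two entries of the minimum in (1.3).

### 4.1. Sampling inequalities

The first inequality is local in time and holds on every grid.

**Lemma 4.1.** *Every $g\in C^s$ satisfies $|g|_T\le C\big(\mathcal R_h(g)+h^s\|g\|_{C^s}\big)$.*

*Proof.* Since $\sigma(1)=1$, the operator $\sigma(E)$ preserves the degree and leading coefficient of a polynomial sequence. A polynomial $P$ of degree less than $q$ is therefore determined by the values $\sigma(E)P(t_{n+j})$ with $0\le j<q$. By rescaling and equivalence of norms,
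$$|P(t)|\le C\sum_{j<q}|\sigma(E)P(t_{n+j})|\qquad\text{for }|t-t_n|\le(M+q)h.$$
Apply this to the Taylor polynomial of $g(\mathbf x(t))$ at $t_n$, where $0\le n\le N-M-q+1$. For $t\in[0,T]$ in the same range, we get
$$|g(\mathbf x(t))|\le C\sum_{j<q}|\sigma(E)g_{n+j}|+Ch^s\|g\|_{C^s}.$$
These ranges cover $[0,T]$ and have length at most $Ch$. Integrating and summing over $n$ proves the lemma. ∎

The second inequality uses repeated visits, and it improves as $T$ grows.

**Lemma 4.2.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le CN_0^{-s/D}$ such that, simultaneously for all $g\in C^s$,*
$$|g|_T\le C|g|_{1,h}+Z\|g\|_{C^s}.$$

*Proof.* Assume that $\|g\|_{C^s}=1$, and take $I=[0,T]$. For $Q\in\mathcal P_i$, apply Lemma 3.2 for each $\delta\in\{h_0,2h_0,4h_0,\dots\}$ with $\delta\le|Y_Q|$. Let $b_Q$ be the sum of those $\delta$ for which $(Q,\delta)$ is exceptional. Each level contributes at most $Ch_0$ in expectation, so
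$$\mathbb Eb_Q\le Ch_0\log(2+|Y_Q|/h_0).\tag{4.1}$$

Set $C_2=C_0+(C_0+2)/c_R$, and let $\ell_Q$ be the measure of $\{t\in Y_Q:|g(\mathbf x(t))|>C_22^{-i}\}$. We claim that
$$\ell_Q\le C\big(h_0+b_Q+h\,\#\{n:t_n\in Y_Q,\ |g_n|>2^{-i}\}\big).\tag{4.2}$$
This is clear if $\ell_Q\le Rh_0$. Otherwise, choose the level $\delta$ with $R\delta<\ell_Q\le2R\delta$. If $(Q,\delta)$ is exceptional, then $\ell_Q\le2Rb_Q$.

If it is not, (3.1) provides a time in $Y_Q$ at which $|y|\le1$ and $|g|>C_22^{-i}$. By (3.3), $|a_Q|\ge(C_2-C_0)2^{-i}>C_02^{-i}$. Then (3.2) and (3.3) give at least $\delta/(4h)$ samples in $Y_Q$ with $|g_n|>2^{-i}$. This proves (4.2).

Summing over the cells yields
$$\frac1T\big|\{t\in[0,T]:|g(\mathbf x(t))|>C_22^{-i}\}\big|\le\frac{Ch}T\,\#\{0\le n\le N:|g_n|>2^{-i}\}+\Delta_i,\tag{4.3}$$
where $\Delta_i=\min\{1,CT^{-1}\sum_Q(h_0+b_Q)\}$ does not depend on $g$. Fix $\theta\in(s/D,1)$. By (4.1), concavity, and $\sum_Q|Y_Q|=T$,
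$$\mathbb E\Delta_i\le C\min\Big\{1,\frac{n_i}{N_0}\log\Big(2+\frac{N_0}{n_i}\Big)\Big\}\le C\min\{1,(n_i/N_0)^\theta\}.$$

For $0\le a\le1$, we have
$$a\le2C_2\sum_{i\ge0}2^{-i}\mathbf 1_{a>C_22^{-i}},\qquad\sum_{i\ge0}2^{-i}\mathbf 1_{a>2^{-i}}\le2a.$$
Multiplying (4.3) by $2^{-i}$ and summing therefore proves the inequality with $Z=2C_2\sum_i2^{-i}\Delta_i$. The bound on $\mathbb EZ$ follows from (2.1). ∎

### 4.2. The error estimate

We can now prove the first main result.

**Theorem 4.3.** *Consider any bounded trajectory of (1.1) and any irreducible LMM of order $p\ge1$. Let $D>s>0$ be as in Section 2.1, and let $m\ge p$ be an integer. For all $K\ge1$ and $\varepsilon\ge0$,*
$$\mathbb E\,\mathcal E(K,\varepsilon)\le C\Big[h_0^p+\varepsilon+K\min\Big\{h_0^s,\ \Big(\frac{\varepsilon+h_0^m}K\Big)^{\frac s{s+\nu D}}+N_0^{-\frac sD}\Big\}\Big].\tag{4.4}$$
*The constant is independent of $h_0,T,K$ and $\varepsilon$. In particular, if $\nu=0$, then*
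$$\mathbb E\,\mathcal E(K,\varepsilon)\le C\big(h_0^p+\varepsilon+KN_0^{-s/D}\big).\tag{4.5}$$

*Proof.* Let $u$ be admissible in (2.2). Put $g=u-f^{[m]}$ and $\varepsilon_m=\varepsilon+h_0^m$. Lemma 2.1 and the Cauchy–Schwarz inequality give
$$\|g\|_{C^s}\le CK,\qquad\mathcal R_h(g)\le C\varepsilon_m,\qquad|u-f|_T\le|g|_T+Ch_0^p.$$
Lemma 4.1 proves (4.4) with the first entry of the minimum. If $\varepsilon_m\ge K$, that entry is the smaller one, and we are done.

Otherwise, take
$$H=\min\big\{N_0,\ (K/\varepsilon_m)^{D/(s+\nu D)}\big\}.$$
Lemma 4.2 and Theorem 3.5 give
$$|g|_T\le CH^\nu\varepsilon_m+CK(Z_H+Z).$$
The right-hand side does not depend on $u$, and its expectation is at most $C(H^\nu\varepsilon_m+KH^{-s/D})$. By the choice of $H$, both terms are bounded by $K(\varepsilon_m/K)^{s/(s+\nu D)}+KN_0^{-s/D}$. This proves (4.4), and (4.5) is a special case. ∎

By Markov's inequality, these bounds hold with an extra factor $1/\alpha$ on all but a fraction $\alpha$ of the grids. For minimizers, we obtain a whole-trajectory counterpart of the grid estimate in [6], without auxiliary conditions.

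**Corollary 4.4.** *Let $\nu=0$. Let $\mathcal A$ be a class of networks with $C^s$ norm at most $K$, and put $e_{\mathcal A}=\inf_{u\in\mathcal A}\max_{\mathcal T}|u-f|$. Any minimizer $\hat f$ of $J_h$ over $\mathcal A$ satisfies*
$$\mathbb E\,|\hat f-f|_T\le C\big(h_0^p+e_{\mathcal A}+KN_0^{-s/D}\big).$$

*Proof.* Consistency and minimality give $J_h(\hat f)^{1/2}\le C(h_0^p+e_{\mathcal A})$. Apply (4.5). ∎

Thus ReLU networks with bounded Lipschitz norm and $e_{\mathcal A}=O(h_0^p)$ reach order $p$ once $T\ge h_0^{1-pD}$. The exponent involves the dimension of the trajectory closure, which can be much smaller than $d$.

For $s\ge p$, Lemma 4.1 already gives order $p$ on every grid when $K$ is bounded and $\varepsilon=O(h_0^p)$. This is the smooth regime studied in [12, 17].

## 5. Model problems and the equivalence theorem

We analyze two systems exactly. The first shows that (4.4) cannot be improved. The second shows that a root on the unit circle can also destroy the existence of bounded solutions.

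### 5.1. Harmonic oscillators

For an integer $D>s$, consider in $\mathbb C^D=\mathbb R^{2D}$ the system
$$\dot z_j=2\pi\mathrm i\,\omega_jz_j,\qquad z_j(0)=1,\qquad\omega_j=2^{(j-1)/D},\qquad1\le j\le D.\tag{5.1}$$
Take the component $x=\operatorname{Re}z_1$. The trajectory lies on a $D$-dimensional torus, so Theorem 4.3 applies with this $D$.

**Theorem 5.1.** *Apply any irreducible LMM of order $p$ to (5.1). Let $h_0$ be sufficiently small, let $K$ be sufficiently large, and let $T\ge1$ and $0\le\varepsilon\le K$. With probability at least $1/2$,*
$$\mathcal E(K,\varepsilon)\ge c\Big[h_0^p+\varepsilon+K\min\Big\{h_0^s,\ \Big(\frac\varepsilon K\Big)^{\frac s{s+\nu D}}+N_0^{-\frac sD}\Big\}\Big].\tag{5.2}$$
*The constant and the two thresholds are independent of $h_0,T,K$ and $\varepsilon$.*

*Proof.* For small $h$, the linear function
$$u_*=\operatorname{Re}(\kappa_hz_1),\qquad\kappa_h=\frac{\rho(e^{2\pi\mathrm ih})}{h\,\sigma(e^{2\pi\mathrm ih})},$$
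has zero residual and norm at most $K/2$. Since $|\kappa_h-2\pi\mathrm i|\ge ch^p$, we have $\mathcal E\ge ch_0^p$.

If $\|g\|_{C^s}\le K/2$ and $|\sigma(E)g_n|\le\varepsilon$ for all $n$, then both $u_*+g$ and $u_*-g$ are admissible. Hence $\mathcal E\ge|g|_T$. The constant function $g=\varepsilon/2$ gives $\mathcal E\ge\varepsilon/2$. We construct two more functions of this kind.

For $k\in\mathbb Z^D\setminus\{0\}$, write $|k|$ for the maximum norm. The number $k\cdot\omega$ is a nonzero algebraic integer in a field of degree $D$, and its conjugates have modulus at most $C|k|$. Its field norm is a nonzero integer, so
$$|k\cdot\omega|\ge c_1|k|^{1-D}.\tag{5.3}$$
Let $e_k(\mathbf z)=\prod_j(z_j/|z_j|)^{k_j}$, which equals $e^{2\pi\mathrm i(k\cdot\omega)t}$ along the trajectory. Functions of $e_k$ will be multiplied by a fixed cutoff that equals one on the torus and is supported near it. For a fixed smooth function $F$ on the circle, or any rotation of it, we then have $\|F(e_k)\|_{C^s}\le C|k|^s$.

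*A function that vanishes at all samples.* Let $Q$ be the least integer above $C_3\max\{h_0^{-1},N_0^{1/D}\}$, where $C_3$ is a large constant. By the pigeonhole principle, there are $0<|k|\le Q$ and $l\in\mathbb Z$ with $|h\,k\cdot\omega-l|\le Q^{-D}$. By (5.3), $l\ne0$, and so $|k\cdot\omega|\ge1/(2h)$. Also,
$$|e_k(\mathbf x_n)-e_k(\mathbf x_0)|\le2\pi NQ^{-D}\le1,\qquad0\le n\le N.$$
Choose a smooth $F\ge0$, not identically zero, that vanishes within distance one of the point $1$. Then $g=cKQ^{-s}F(e_k/e_k(\mathbf x_0))$ vanishes at every sample, and $\|g\|_{C^s}\le K/2$ for small $c$. Along the trajectory, $g$ has period at most $2h\le T$, so $|g|_T\ge cKQ^{-s}$. On every grid, therefore,
$$\mathcal E\ge cK\min\{h_0^s,N_0^{-s/D}\}.\tag{5.4}$$
If $\nu=0$ or $\varepsilon=0$, the bounds obtained so far imply (5.2).

*A function that is almost in the kernel.* Let $\nu\ge1$ and $\varepsilon>0$. Let $e^{2\pi\mathrm i\vartheta}$ be a root of multiplicity $\nu$, with $0<\vartheta<1$. Now put
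$$Q=\max\{h_0^{-1},(K/\varepsilon)^{1/(s+\nu D)}\},$$
and consider the lattice of covolume one
$$\mathcal L_h=\big\{\big(k/Q,\ Q^D(h\,k\cdot\omega-l)\big):\ k\in\mathbb Z^D,\ l\in\mathbb Z\big\}.$$
Let $b>0$ be a small constant. A nonzero lattice vector of maximum norm less than $b$ must have $k\ne0$. It must also have $l\ne0$, by (5.3) and $hQ\ge1/2$.

For any real $a$ and $0<\eta\le1/2$, the probability that $ha$ lies within $\eta$ of a nonzero integer is at most $C\eta$. Indeed, this event is empty unless $|a|h_0\ge1/2$. In that case it consists of at most $C|a|h_0$ intervals of length at most $2\eta/|a|$, and the density of $h$ is at most $4/h_0$.

There are at most $(3bQ)^D$ vectors with $0<|k|<bQ$. Taking $\eta=bQ^{-D}$, we see that $\mathcal L_h$ has a nonzero vector shorter than $b$ with probability at most $Cb^{D+1}\le1/2$.

Suppose that it has none. By Minkowski's second theorem [4], the product of its successive minima in the maximum norm is at most one. Each is therefore at most $b^{-D}$, and every point of $\mathbb R^{D+1}$ lies within a constant distance of $\mathcal L_h$. Applying this to the point $(0,Q^D\vartheta)$ gives $k$ and $l$ with
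$$|k|\le CQ,\qquad|h\,k\cdot\omega-l-\vartheta|\le CQ^{-D}.$$
Thus $|\sigma(e^{2\pi\mathrm ih\,k\cdot\omega})|\le CQ^{-\nu D}$. For small $c$, the function $g=cKQ^{-s}\operatorname{Re}e_k$ has norm at most $K/2$ and satisfies
$$|\sigma(E)g_n|\le KQ^{-s-\nu D}\le\varepsilon.$$
Since $\vartheta\notin\mathbb Z$ and $h_0$ is small, its period along the trajectory is at most $Ch\le T$. Hence
$$\mathcal E\ge cKQ^{-s}=cK\min\{h_0^s,(\varepsilon/K)^{s/(s+\nu D)}\}.$$
Together with (5.4) and the first two bounds, this proves (5.2). ∎

For example, fix a large $K$ and $s<p$, and train to the level $\varepsilon=h_0^p$ of the truncation error. On a fixed time interval, the worst-case order is $s$. For $T\ge h_0^{1-pD/s}$, Theorems 4.3 and 5.1 show that it is exactly
$$\max\Big\{s,\ \frac{ps}{s+\nu D}\Big\}.$$
This equals $p$ if and only if $\nu=0$.

### 5.2. The Lorenz system

In this subsection, the grid is $t_n=nh$ with a fixed $h$. Let $\mu$ be a compactly supported invariant probability measure that is mixing for the flow. Put $\tilde x=x-\int x\,d\mu$. We assume that the autocovariance satisfies
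$$\Psi(t):=\int\tilde x\cdot(\tilde x\circ\Phi_t)\,d\mu,\qquad\Psi(0)>0,\qquad|\Psi(t)|\le Ce^{-c|t|}.\tag{5.5}$$
Araújo and Melbourne [1] proved that the physical measure of the classical Lorenz attractor has exponential decay of correlations for Hölder observables. It therefore satisfies these assumptions for every coordinate that is not constant on the attractor.

**Theorem 5.2.** *Let $\nu\ge1$ and assume (5.5). For every $h$ outside a set with no accumulation point in $(0,\infty)$, there are $c_h,\varepsilon_h>0$ with the following property. For $\mu$-almost every $\mathbf x_0$, every $\varepsilon\in(0,\varepsilon_h)$, and all sufficiently large $N$, every function $u$ with $J_h(u)\le\varepsilon^2$ satisfies*
$$|u-f|_{2,h}:=\Big(\frac1{N+1}\sum_{n=0}^N|u(\mathbf x_n)-f(\mathbf x_n)|^2\Big)^{1/2}\ge\frac{c_h}\varepsilon.\tag{5.6}$$
*In particular, the least grid error among all zero-residual solutions tends to infinity as $T\to\infty$.*

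*Proof.* Constants in this proof may depend on $h$. Let $\zeta=e^{2\pi\mathrm i\vartheta}$, with $0<\vartheta<1$, be a root of $\sigma$. For integers $H\ge1$, put $X_H=\sum_{j=0}^{H-1}\zeta^{-j}\tilde x\circ\Phi_{jh}$. Then
$$\int_0^{Hh}e^{-2\pi\mathrm i\vartheta t/h}\,\tilde x\circ\Phi_t\,dt=\int_0^he^{-2\pi\mathrm i\vartheta t/h}\,X_H\circ\Phi_t\,dt.$$
By (5.5), the squared $L^2(\mu)$ norm of the left side is $Hh\,\widehat\Psi(\vartheta/h)+O(1)$. The norm of the right side is at most $h\|X_H\|_{L^2(\mu)}$.

The function $\widehat\Psi$ is nonnegative, real analytic, and not identically zero. Exclude the step sizes with $\widehat\Psi(\vartheta/h)=0$, which do not accumulate in $(0,\infty)$. For every other $h$ and all large $H$,
$$\|X_H\|_{L^2(\mu)}\ge c\sqrt H.\tag{5.7}$$

Write $\sigma(z)=(z-\zeta)\sigma_1(z)$ and $\rho(z)=\rho(\zeta)+(z-\zeta)\rho_1(z)$. Irreducibility gives $\rho(\zeta)\ne0$. Put $w_n=h\sigma_1(E)u(\mathbf x_n)-\rho_1(E)\tilde x_n$. Since $\rho(1)=0$,
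$$\rho(\zeta)\tilde x_n=w_{n+1}-\zeta w_n-h\,r_n(u).$$
Summing with weights $\zeta^{-j}$ gives
$$\rho(\zeta)X_H(\mathbf x_n)=\zeta^{1-H}w_{n+H}-\zeta w_n-h\sum_{j=0}^{H-1}\zeta^{-j}r_{n+j}(u).$$
By the triangle inequality in $\ell^2$,
$$\Big(\frac1{N+1}\sum_{n=0}^{N-M+1-H}|X_H(\mathbf x_n)|^2\Big)^{1/2}\le C\big(1+|u-f|_{2,h}+H\varepsilon\big),$$
where $C$ is independent of $H,N$ and $u$.

Mixing implies that $\Phi_h$ is ergodic. For almost every $\mathbf x_0$ and every $H$, the left side therefore tends to $\|X_H\|_{L^2(\mu)}$. By (5.7), for each large $H$ and all sufficiently large $N$,
$$|u-f|_{2,h}\ge c'\sqrt H-1-H\varepsilon.$$
Choosing $H=\lfloor(c'/(2\varepsilon))^2\rfloor$ proves (5.6) for small $\varepsilon$. A zero-residual solution satisfies the hypothesis for every $\varepsilon$, which gives the last assertion. ∎

No choice of auxiliary values prevents this divergence, since the theorem covers all solutions. The effect concerns a fixed step size and can be very small for fine grids: Lemma 2.1 shows that $\min\{c_h,\varepsilon_h\}$ decays faster than every power of $h$.

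### 5.3. The equivalence theorem

We can now characterize the methods that are well posed on long trajectories.

**Theorem 5.3.** *Fix $s>0$. For an irreducible LMM of order $p\ge1$, the following are equivalent.*

1. *The discovery polynomial has no root on the unit circle.*
2. *On every bounded trajectory of every smooth system, (4.5) holds for each $D$ as in Section 2.1, with a constant independent of $h_0,T,K$ and $\varepsilon$.*
3. *On every bounded trajectory of every smooth system, and for every $h\in(0,1]$, the equations $\sigma(E)u_n=h^{-1}\rho(E)x_n$, $n\ge0$, have a bounded solution.*

*Proof.* Statement 1 implies statement 2 by Theorem 4.3, and statement 3 by Theorem 3.3.

Suppose that $\nu\ge1$. Theorem 5.2, applied to the Lorenz system, contradicts statement 3. For statement 2, apply Theorem 5.1 with $K=h_0^{-s}$ and $\varepsilon=h_0^{\nu D}$. Then $(\varepsilon/K)^{s/(s+\nu D)}=h_0^s$, so $\mathbb E\mathcal E\ge c$ for all $T\ge1$. However, the right side of (4.5) tends to zero as first $T\to\infty$ and then $h_0\to0$. ∎

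## 6. Conclusion

We have determined how the worst-case whole-trajectory error of LMM discovery depends on the step size, the training loss, the number of samples, and the Hölder norm of the learned field. The method enters the rate only through its order $p$ and the multiplicity $\nu$. On long trajectories, repeated visits take the place of high derivatives, so a Lipschitz bound computed from the weights is enough for full order when $\nu=0$.

The unit-circle condition that Liu and Gu used to localize A-M kernels turns out to characterize long-time well-posedness for all irreducible consistent LMMs. When it holds, the zero-residual equations have the exact solution (3.4), which is the only continuous solution on a recurrent trajectory for almost every grid. When it fails, the stability exponent drops to $s/(s+\nu D)$, and exact solutions can diverge.

The results concern functions that attain a given loss, and they do not show that a particular optimizer finds such functions. Sharpness is proved for integer $D>s$. We leave open the optimal rate when $s$ is at least the dimension of the trajectory closure, and whether the averaging over the first sampling time can be removed without loss.
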